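# Choosing the Window for Locally Threshold Testable Languages in Strict Sense: Separation Is Undecidable with One Segment Length and coNP-Complete with All Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally threshold testable language in strict sense is specified by its permitted prefixes and suffixes and by upper bounds, smaller than a threshold $r$, on the number of occurrences of segments that fit in a window of length $k$. We study whether $k$ and $r$ can be chosen so that such a language contains one given regular language and avoids another. When only segments of length exactly $k$ are counted, this problem is undecidable, even for a binary alphabet, threshold 2 and a fixed first language. It is nevertheless decidable whether a regular language belongs to that family. When all segments of length at most $k$ may be counted, polynomial values of $k$ and $r$ suffice. Separation (for nondeterministic automata) and membership (for deterministic automata) are then coNP-complete, the alphabet being part of the input.

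## 1 Introduction

Languages recognized through a sliding window are among the basic models of grammatical inference. The simplest are the *Locally Testable Languages in Strict Sense* (*LTSS*), which forbid certain segments and can be learned from positive data once the window length $k$ is known [8]. Ruiz, España and García [13] replaced prohibitions by upper bounds on the number of occurrences, each less than a threshold $r$, and obtained the *Locally Threshold Testable Languages in Strict Sense* (*LTTSS*). They showed that these languages are learnable for each pair $(k,r)$, and compared different pairs experimentally in a classification task.

This leaves the question of whether suitable parameters exist at all. Suppose that the examples come from a regular language $K$, and that the words of a regular language $M$ must be rejected. The most cautious learner succeeds for some $(k,r)$ exactly when a language of the family contains $K$ and is disjoint from $M$. Deciding this is the *separation problem*. The case in which $M$ is the complement of $K$ is the *membership problem*.

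Two ways of counting appear in [13]. Its formal definition restricts segments of length at most $k$, whereas the automaton of its Section 4.2 counts segments of length exactly $k$. We keep the name *LTTSS* for the first family and call the second one *uniform*. They coincide for $r=1$. We prove that they behave very differently for $r\ge2$.

1. For the uniform family, membership is decidable (Theorem 1) and **separation is undecidable**, even over two letters, with $r=2$ and with $K$ fixed (Theorem 2).
2. For *LTTSS*, if languages given by $n$-state nondeterministic automata can be separated, they can be separated with $k=O(n^9)$ and $r=O(n^2)$ (Theorem 3). Separation, and membership for deterministic automata, are **coNP-complete** when the alphabet is part of the input (Theorem 4).

The neighbouring families give no hint of this. Membership for deterministic automata is decidable in polynomial time for *LTSS* [4], for locally testable languages [9] and for locally threshold testable languages (*LTT*) [3], [14]. The closest earlier work is that of Place, van Rooijen and Zeitoun [11], who decide separation for the last two families by bounding the window and the threshold. Both of our families lie between *LTSS* and *LTT*.

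Classes of regular languages with decidable membership and undecidable separation were constructed by Rhodes and Steinberg [12] and by Auinger and Steinberg [2]. Those classes are varieties, built to have undecidable properties. The uniform family is not a variety, but it has an elementary definition and is the hypothesis space of an existing learning method.

Three ideas are borrowed. Inserting high powers of common loops is the method behind the patterns of [11]. Representing counters by events that recur after a fixed delay is familiar from timed automata [1]. The coNP lower bound adapts the problem of paths avoiding forbidden pairs [6].

## 2 Preliminaries and Notation

### 2.1 Words

Let $\Sigma$ be a finite alphabet, $\lambda$ the empty word and $\Sigma_1^k=\bigcup_{i=1}^k\Sigma^i$. The number of occurrences of a nonempty word $w$ as a *factor* (or *segment*) of $x$ is written $|x|_w$. Occurrences may overlap, and we identify each with its interval of positions. The factor on positions $i,\dots,j-1$ is $x[i,j)$. A factor of a language is a factor of one of its words. The symbols $\rhd,\lhd\notin\Sigma$ serve as end markers.

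A word has *period* $p\geq 1$ if any two of its letters at distance $p$ are equal. We use the theorem of Fine and Wilf [5] in the following form: if two occurrences with periods $p$ and $q$ share at least $p+q$ positions, their union has period $\gcd(p,q)$.

### 2.2 Automata

Automata are nondeterministic and have no empty transitions; deterministic ones are called *DFA*. An automaton is *trim* if every state lies on an accepting path. A transition is *transient* if it joins different strongly connected components. With $n$ states, a path has at most $n-1$ transient transitions.

Given a trim automaton $A$, a nonempty word is *free* if it labels a path without transient transitions. Such a word is a factor of the label of a cycle, so its number of occurrences in words of $L(A)$ is unbounded.

**Lemma 1.** *Let $A$ be trim, with at most $n$ states.*

*(a) Suppose that $z$ labels a path, has period $p$, and $|z|\ge np$. Then the path contains a cycle whose length is a multiple of $p$. If a word with period $p$ contains $z$, all its nonempty factors are free.*

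*(b) A non-free word occurs fewer than $n^2$ times in each word of $L(A)$.*

*Proof.* (a) Two of the states reached after $0,p,\dots,np$ letters coincide. Any word with period $p$ containing $z$ is a factor of a power of the label of this cycle.

(b) Fix an accepting path. Each occurrence of the non-free word $w$ covers a transient transition. If two occurrences overlap, the distance between their starts is a period of $w$, so it exceeds $|w|/n$ by (a). Hence each transient transition is covered at most $n$ times. □

The first assertion of (a) does not need trimness, and we also apply it to products of automata.

## 3 The Two Families and the Inference Problem

Following [13], a language $L$ is *$(k,r)$-TTSS* if there are $I,F\subseteq\Sigma^{k-1}$, a set $T\subseteq\Sigma_1^k$ of *restricted* segments and a function $g:T\to\{0,\dots,r-1\}$ such that, for every $x$ with $|x|\ge k-1$,

$$x\in L\iff x\in I\Sigma^*\cap\Sigma^*F\ \text{ and }\ |x|_w\le g(w)\text{ for all }w\in T.$$

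Shorter words may be included or excluded at will. The language is *uniform $(k,r)$-TTSS* if $T\subseteq\Sigma^k$ can be chosen. It is *LTTSS*, respectively *uniform LTTSS*, if the condition holds for some $k,r\ge1$.

A $(k,r)$-*TTSS* language is $(k',r')$-*TTSS* whenever $k'\ge k$ and $r'\ge r$. For $r=1$ uniformity is no restriction, since a short segment can be forbidden through $I$ and the segments of length $k$ that contain it.

We say that $L$ *separates* $K$ from $M$ if $K\subseteq L$ and $L\cap M=\emptyset$. For fixed $k$ and $r$, each of the two families is finite and closed under intersection. Consider the learner that outputs the smallest member containing its sample. On any positive presentation of $K$ its hypotheses increase, so they converge to the smallest member containing $K$. This limit avoids $M$ if and only if some member separates $K$ from $M$.

*Example 1.* Over $\{a,b,c\}$, let $L_1=\{x:|x|_b\le1\}$ and $L_2=\{x:|x|_b+|x|_c\le1\}$. The first is uniform $(1,2)$-*TTSS*. The second is not *LTTSS*, because every $(k,r)$-*TTSS* language containing it contains $a^kba^kca^k$. Both have syntactic semigroup $\{1,s,0\}$ with $s^2=0$, and accepting set $\{1,s\}$.

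In [13], a characterization of *LTTSS* through idempotents of the syntactic semigroup is attributed to the report [7], which we have not seen. By Example 1, no property of that semigroup alone characterizes either family as defined above.

## 4 Membership in the Uniform Family

**Theorem 1.** *It is decidable whether a regular language $L$ is uniform LTTSS. If it is, and $\rhd L\lhd$ is accepted by a complete DFA with $n$ states, then $L$ is uniform $(k,n^2)$-TTSS for some $k\le2n^4$.*

*Proof.* Let $L'=\rhd L\lhd$ and $m=2n^4$, and suppose that $L$ is uniform $(k,r)$-*TTSS*. Restricted segments are not free in the trim part of the automaton. By Lemma 1(b) their bounds can be lowered below $n^2$, so we are done if $k\le m$.

Let $k>m$. Suppose first that every minimal non-factor of $L'$ has length at most $m$. Then a word $x$ with $|x|\geq m-1$ belongs to $L$ exactly when all factors of length $m$ of $\rhd x\lhd$ are factors of $L'$. So $L$ is uniform $(m,1)$-*TTSS*.

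Otherwise there are letters $c,d$ and a word $u$, with $|u|\ge m-1$, such that $cu$ and $ud$ are factors of $L'$ and $cud$ is not. Choose $p,s,p',s'$, with $|p|,|s|<n$, such that

$$pcus'\in L',\qquad p'uds\in L',\qquad pcuds\notin L'.$$

Any $n^3$ consecutive letters of $u$ contain a nonempty factor that labels a cycle in all three computations. By deleting or repeating such factors, we preserve the three relations and obtain $k-1\le|u|<k-1+n^3$. Write $pcuds=\rhd x\lhd$.

Every factor of length $k$ of this word lies in $pcu$ or in $uds$. Hence $x$ has a permitted prefix and suffix, and each of its factors of length $k$ is allowed at least once. A factor of length $k$ that occurs twice has a period at most $n^3+2n\le k/n$. By Lemma 1(a) it is free, and therefore unrestricted. Thus $x\in L$, a contradiction.

There remain finitely many tuples $(I,F,T,g)$, and each can be compared with $L$. □

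## 5 Separation by the Uniform Family

The reduction rests on two observations. Forbidding two marks to share a window forces them to be at least about $k$ apart. Conversely, if the windows that fit between two marks have already been used, and may be used only once, the marks must be at most about $k$ apart.

Using up the windows that contain one mark lets us maintain one counter. That counter then serves to use up the windows that contain two marks, which lets us maintain two counters.

### 5.1 Construction of the languages

A transition $\tau$ of a two-counter machine has a source state, a zero or nonzero test for each counter, an effect $(e_1,e_2)\in\mathbb Z^2$ with $|e_1|+|e_2|\le1$, and a target state. A zero counter is never decremented.

Fix a deterministic machine with the following property: for $N$ a power of 2, the computation from $(q_0,N,0)$ either halts or has unbounded counters, and it is undecidable which. To obtain one, add a step counter to a universal counter machine and apply Minsky's simulation by two counters [10].

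**Labels and sections.** For each transition $\tau$ take three *main labels* $X_\tau,Y_\tau,Z_\tau$. For each ordered pair $(U,V)$ of distinct main labels take labels $P_{UV},Q_{UV}$. Let $\mu_1,\dots,\mu_q$ enumerate all these labels. We use three kinds of label sequences, called *sections*:

- the *opening*, of order 1: $\;E_0\mu_1E_1\cdots\mu_qE_q$;
- the *sweeps* for $(U,V)$, of order 2: the sequences in $E_{UV}\,UV(Q_{UV}P_{UV}UV)^*E'_{UV}$;
- the *computation sections*, of order 3: a label $E$, one or more *rows* $X_\tau Y_\tau Z_\tau$, and a label $E'$.

All labels written with the letter $E$ are new and distinct, and are called *single-use*.

A sequence of labels is *permitted* if, for some $d$, it has length at most $d$ and is a factor of a section of order $d$. The permitted sequences form a finite set closed under factors, and none repeats a label. Moreover,

$$d+1\text{ consecutive labels of a section of order }d\text{ are never permitted.}\tag{1}$$

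For $d=1,2$ they include a label that is absent from all sections of higher order. For $d=3$ they are too many.

**Tokens and layouts.** Number the labels $0,\dots,u-1$ and let $\ell=3u$. The *token* of label $j$ is the word $\langle j\rangle=b^{j+1}ab^{\ell-j-2}$, of length $\ell$. Define

$$K=\{x\in\{a,b\}^*:\text{the labels of the token occurrences in }x,\text{ from left to right, form a permitted sequence}\}.$$

This language is regular and closed under factors.

A *layout* is a finite sequence of labels $\sigma_i$ with integers $t_i$ whose *distances* $D_i=t_{i+1}-t_i$ are at least 10. Its word is obtained by placing $\langle\sigma_i\rangle$ at position $p_i=ut_i+\sigma_i$ and filling the gaps between tokens with $a$. Thus

$$|(p_j-p_i)-u(t_j-t_i)|<u.\tag{2}$$

Every gap is longer than $\ell$, and the only token occurrences are the intended ones.

Each index $i$ in a section of order $d\in\{2,3\}$ receives a *shift* $\varepsilon_i\in\{-1,0,1\}$. In a sweep it is 1 at $P_{UV}$ and 0 elsewhere. In a computation section it is $e_1$ at $Y_\tau$, $e_1+e_2$ at $Z_\tau$ and 0 elsewhere, where $(e_1,e_2)$ is the effect of $\tau$. When $i$ and $i+d$ lie in the same section, put

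$$h_i=t_{i+d}-t_i-\varepsilon_i.$$

If $h_i=h_{i+1}$, then

$$D_{i+d}=D_i+\varepsilon_{i+1}-\varepsilon_i.\tag{3}$$

The *values* of a row starting at index $i$ are $(D_i-10,\,D_{i+1}-10)$.

The language $M_N$ contains the word $x_N=\langle E\rangle a^{u(N+33)}\langle E'\rangle$. Its other words are those of the layouts formed by the opening, one sweep for each pair in a fixed order, and one computation section, subject to these conditions:

1. All the numbers $h_i$ are congruent modulo 10.
2. In each sweep, the first distance from $U$ to $V$ is 10, and the last distance of the sweep is 10.
3. The transitions of the rows form a path from $q_0$, and the values of each row pass the tests of its transition. The first row has values $(N,0)$, and the last distance of the section is 10.

A finite automaton can read the labels, compute distances modulo 10 and compare them with constants. Hence a DFA for $M_N$ can be computed from $N$.

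### 5.2 The smallest uniform language that contains $K$

Let $K_k$ be the set of words whose factors of length at most $k$ all belong to $K$, and in which no factor of length $k$ containing a token occurs twice.

**Lemma 2.** *For every $r\ge2$, $K_k$ is the smallest uniform $(k,r)$-TTSS language containing $K$.*

*Proof.* It is described by $I=F=K\cap\Sigma^{k-1}$, the bound 0 on $\Sigma^k\setminus K$, and the bound 1 on the words of $K\cap\Sigma^k$ that contain a token. It contains $K$ because no token is repeated in a word of $K$.

Any uniform $(k,r)$-*TTSS* language containing $K$ must permit these prefixes and suffixes, and must allow each word of $K\cap\Sigma^k$ at least once. It cannot restrict a word $w$ without tokens, since $(waa)^*\subseteq K$. Finally, the words of $K_k$ shorter than $k$ belong to $K$. □

From now on $\kappa=\lfloor k/u\rfloor$.

**Lemma 3.** *Suppose that the word of a layout belongs to $K_k$.*

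*(a) If $\sigma_i\cdots\sigma_j$ is not permitted, then $t_j-t_i\ge\kappa-3$.*

*(b) Let $j\ge i+2$ and $t_{j-1}-t_{i+1}\le\kappa-10$. Suppose that the tokens strictly between $i$ and $j$ also appear, with the same labels and distances, as the tokens strictly between $i'$ and $j'$, where $i'\ne i$. If neither $\sigma_{i'}\cdots\sigma_{j'-1}$ nor $\sigma_{i'+1}\cdots\sigma_{j'}$ is permitted, then $t_j-t_i\le\kappa+4$.*

*Proof.* (a) The factor from token $i$ to token $j$, both included, is not in $K$, so it is longer than $k$. By (2), its length is less than $u(t_j-t_i+4)$.

(b) Let $z$ be the factor from token $i+1$ to token $j-1$. By (2), $|z|<u(\kappa-6)\le k-2\ell$. As in (a), the factor from token $i'$ to token $j'-1$ is longer than $k$, and so is the factor from token $i'+1$ to token $j'$. Hence both gaps around the second copy of $z$ are longer than $k-|z|-\ell$.

Suppose that $t_j-t_i\ge\kappa+5$. By (2), more than $k$ letters lie strictly between tokens $i$ and $j$. Both gaps around the first copy have length at least $\ell$, so that copy extends to a factor $a^\alpha za^\beta$ of length $k$ with $\alpha,\beta\ge\ell$. Then $\alpha,\beta\le k-|z|-\ell$, so the same factor occurs around the second copy. This contradicts the definition of $K_k$. □

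### 5.3 Correctness of the simulation

**Lemma 4.** *Let $\kappa\ge N+33$. If $K_k\cap M_N$ contains a word other than $x_N$, the computation from $(q_0,N,0)$ reaches a configuration whose counters add up to at least $\kappa-34$.*

*Proof.* Let $i$ and $i+2$ lie in a sweep. The token between them also appears in the opening. By (1) and Lemma 3, $\kappa-3\le t_{i+2}-t_i\le\kappa+4$, and hence $\kappa-4\le h_i\le\kappa+5$. This interval contains ten integers. By condition 1, all the $h_i$ of all the sweeps therefore have a common value $h$.

By (3), the distance from $U$ to $V$ grows by one in each round of a sweep. By condition 2, it starts at 10 and ends at $h-10$. So it takes every value between these two.

Now number the computation section from 0. For each $i$ such that $i+3$ lies in the section, we prove by induction that $D_{i+1}\le h-19$ and $h_i=h$. Initially $D_1=N+10\le\kappa-23\le h-19$.

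Suppose that $D_{i+1}\le h-19$. Tokens $i+1$ and $i+2$ have distinct main labels, so they appear at the same distance in the corresponding sweep. Also $h-19\le\kappa-10$. By (1) and Lemma 3, $\kappa-4\le h_i\le\kappa+5$, and condition 1 gives $h_i=h$. Then $D_i+D_{i+1}+D_{i+2}\le h+1$, so $D_{i+2}\le h-19$. This completes the induction.

By (3), a row with values $(c_1,c_2)$ and effect $(e_1,e_2)$ is followed by a row with values $(c_1+e_1,c_2+e_2)$. By condition 3, the rows therefore follow the computation of the machine. In the last row $(c_1+10)+(c_2+10)+10=h$, so $c_1+c_2\ge\kappa-34$. □

**Lemma 5.** *Let $\kappa\ge N+33$. If the computation from $(q_0,N,0)$ has unbounded counters, then $K_k\cap M_N\ne\emptyset$.*

*Proof.* Follow the computation up to its first configuration with $c_1+c_2=\kappa-30$. These configurations are distinct, since the machine is deterministic and its counters are unbounded. Write one row for each, using the transition applied to it. Choose the distances as follows.

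- After $E$ use $\kappa-20-N$. After the three labels of a row use $c_1+10$, $c_2+10$ and $\kappa-20-c_1-c_2$.
- After $E_{UV}$ use $\kappa-10$. For $D=10,\dots,\kappa-11$, use $D,\ \kappa-D,\ D,\ \kappa-D$ after $U,V,Q_{UV},P_{UV}$. After the final $U,V$ use $\kappa-10$ and 10.
- In the opening and between sections use $k+10$.

All distances are at least 10 and every $h_i$ equals $\kappa$. The resulting word $x$ belongs to $M_N$ and is longer than $k$.

Call an occurrence of length $k$ in $x$ a *window*. A window meets tokens of at most one section, and at most one token of the opening. Within a section of order $d\in\{2,3\}$, (2) gives

$$k-\ell<p_{i+d}-p_i<k+\ell.\tag{4}$$

By the left inequality, a window contains at most $d$ complete tokens. So all factors of $x$ of length at most $k$ belong to $K$.

Let $w$ be the content of a window containing a complete token. We must show that $w$ determines the position of the window. Tokens begin and end with $b$ and do not contain $aa$. Thus the gaps between the tokens met, even partially, by the window are exactly the blocks $a^j$, $j\ge2$, that are bordered by $b$ on both sides in $w$.

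The gap after token $i$ has length $uD_i+\sigma_{i+1}-\sigma_i-\ell$. Together with either adjacent label, this length determines the other label (by reduction modulo $u$) and then $D_i$. Hence $w$ determines the labels and distances of all the tokens met, and their positions relative to the window. It is enough to locate this sequence of tokens in the layout.

This is immediate if the sequence includes a single-use label. Suppose that it does not. By the right inequality in (4), no window fits strictly between tokens $i$ and $i+d$. So in a section of order $d$ the window meets at least $d$ tokens. The section is then determined:

- one token indicates the opening;
- exactly two tokens, or a longer sequence including some $P_{UV}$ or $Q_{UV}$, indicate a particular sweep;
- three or more tokens, all with main labels, indicate the computation section.

In the opening, one label determines the position. In a sweep, two consecutive labels and their distance determine it. In the computation section, three consecutive labels and their two distances determine the configuration of the row of the first label. Indeed, that label gives the transition, and the distances give $(c_1,c_2)$, $(c_2,c_1+c_2)$ or $(c_1+c_2,c_1+e_1)$. The configurations are distinct, so the position is again determined. Therefore $x\in K_k$. □

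**Theorem 2.** *There is a regular language $K\subseteq\{a,b\}^*$ for which it is undecidable, given a DFA for $M\subseteq\{a,b\}^*$, whether a uniform LTTSS language separates $K$ from $M$. The same holds if the threshold is fixed to any $r\ge2$ and only $k$ is to be chosen.*

*Proof.* The sequence $EE'$ is not permitted, so $x_N\in K_k$ exactly when $k<|x_N|$.

If the machine halts from $(q_0,N,0)$, Lemma 4 shows that $K_k\cap M_N=\emptyset$ for all large $k$. Then $K_k$ is a uniform $(k,2)$-*TTSS* separator.

If its counters are unbounded, $K_k$ meets $M_N$ for every $k$: in $x_N$ when $k<u(N+33)$, and by Lemma 5 otherwise. By Lemma 2 there is no uniform separator. □

In particular, the least separating window, when one exists, has no computable bound in the size of the DFA for $M$.

## 6 Separation by *LTTSS* Languages

A finite language $K$ is $(k,1)$-*TTSS* as soon as $k-1$ exceeds the length of its words. It is therefore separable from $M$ exactly when $K\cap M=\emptyset$. In Sections 6.1 and 6.2 we assume that $K$ is infinite.

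Let $A$ be a trim automaton for $\rhd K\lhd$ and $B$ an automaton for $\rhd M\lhd$, each with at most $n$ states, where $n\ge3$. The terms *free* and *transient* refer to $A$. Put

$$\Lambda=n^3,\qquad R=250n^7,\qquad k_0=60nR,\qquad k_1=3nk_0.$$

Fix $r\ge1$. For a nonempty word $w$, consider the supremum of the numbers $c$ such that infinitely many words of $L(A)$ contain $w$ at least $c$ times. The *capacity* $\operatorname{cap}(w)$ is this supremum if it is less than $r$, and $\infty$ otherwise. Free words have infinite capacity, and words of positive capacity label paths of $A$.

A word $x$ is *$k$-admissible* if $|x|_w\le\operatorname{cap}(w)$ whenever $1\le|w|\le k$.

### 6.1 Periodic segments

A word is *repetitive* if it has length at least $\Lambda$ and a period at most $n^2$. A *run* of $y$ is an occurrence of a repetitive word that is maximal under inclusion. By the theorem of Fine and Wilf, distinct runs share fewer than $2n^2\le\Lambda$ positions. A run is *inner* if it contains neither the first nor the last position of $y$. An inner run of a factor of $y$ is an inner run of $y$.

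Let $y=pzs$, where $z$ is a run with period $\pi\le n^2$. To *stretch* the run is to replace $z$ by its periodic continuation $z'$, with $|z'|-|z|$ a multiple of $\pi$. Then $z$ is both a prefix and a suffix of $z'$, and $z'$ is a run of $pz's$. Every other run lies, with its neighbouring letters, in $pz$ or in $zs$, and is unchanged. By Lemma 1(a), a run in a word of $L(A)$ or $L(B)$ can be stretched arbitrarily far within that language.

A nonempty word $w$ is *critical* if it is neither free nor repetitive and has no inner run. Its only possible runs are a proper prefix and a proper suffix. Let $w^\circ$ be obtained by deleting letters at the two ends of $w$ so that these runs, when present, have length exactly $\Lambda$. They remain a proper prefix and a proper suffix.

**Lemma 6.** *Let $w$ be critical.*

*(a) Stretching a run whose first $\Lambda$ letters label a path of $A$ does not change the number of occurrences of $w^\circ$.*

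*(b) $\operatorname{cap}(w)=\operatorname{cap}(w^\circ)$.*

*Proof.* (a) Use the notation above. All nonempty factors of $z'$ have period $\pi$, and they are free by Lemma 1(a). The word $w^\circ$ is not one of them: either it equals $w$, which is not free, or it has a proper run and hence no period at most $n^2$.

An occurrence of $w^\circ$ cannot cover $z$ or $z'$ together with both neighbouring letters. Nor can it share more than $\Lambda$ positions with that run. So in both $pzs$ and $pz's$ the number of occurrences is $|pz|_{w^\circ}+|zs|_{w^\circ}$.

(b) Clearly $\operatorname{cap}(w)\le\operatorname{cap}(w^\circ)$. Given $y\in L(A)$, stretch all its runs within $L(A)$ until they are longer than $|w|$, and call the result $y'$.

Every occurrence of $w^\circ$ in $y'$ extends to an occurrence of $w$. Indeed, a suffix run of $w^\circ$ begins a run of $y'$, which is long enough and whose letters are determined by the first $\Lambda$. A prefix run is symmetric. By (a), $|y'|_w\ge|y|_{w^\circ}$. Since $|y'|\ge|y|$, infinitely many words $y$ give infinitely many words $y'$. □

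**Lemma 7.** *Let $x\in L(B)$ be $k$-admissible, with $k\ge\Lambda$. Then $L(B)$ contains a $k$-admissible word, at least as long as $x$, all of whose runs are longer than $k$.*

*Proof.* Stretch all runs of $x$ within $L(B)$ beyond length $k$, obtaining $x'$. The first $\Lambda$ letters of each run label a path of $A$, so all nonempty factors of runs are free. A non-free factor $w$ of $x'$ with $|w|\le k$ is therefore not repetitive, and it has no inner run. By Lemma 6,

$$|x'|_w\le|x'|_{w^\circ}=|x|_{w^\circ}\le\operatorname{cap}(w^\circ)=\operatorname{cap}(w).\qquad\square$$

### 6.2 Enlarging the window

Repeating a loop may create two equal long factors where the capacity is 1. The main point of the next proof is to select loops for which this does not happen.

**Proposition 1.** *If $L(B)$ contains a $k_0$-admissible word, then for every $k\ge k_0$ it contains a $k$-admissible word of length at least $k$ and at most $O(n^6k)$.*

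*Proof.* Let $x$ be the given word. Since it has both end markers, $\operatorname{cap}(x)=0$, and so $|x|>k_0$. By Lemma 7 we may assume that its runs are longer than $k_0$. Every factor of length at most $k_0$ then labels a path of $A$ and has no inner run. Fix an accepting path of $B$ on $x$.

*Step 1: cutting $x$ into few pieces.* Write $x=x_0\cdots x_l$ with $15nR\le|x_i|<30nR$, so that $l\ge2$. Choose a path $\rho_i$ of $A$ labelled $x_ix_{i+1}$ for each $i<l$.

Let $0<i<l$. As $x_i$ has no inner run, it splits into at most three intervals, each of which has a period at most $n^2$ or has no repetitive factor. Remove the at most $2n-2$ positions at which $\rho_{i-1}$ or $\rho_i$ is transient. At most $2n+1$ intervals remain, and one of them contains an interval of length $5R$.

The middle fifth of this interval contains a nonempty factor $v_i$, with $|v_i|\le n^3$, that labels a cycle on $\rho_{i-1}$, on $\rho_i$ and on the path of $B$. Cut $x$ just before $v_i$. This gives pieces $y_0,\dots,y_{l-1}$, and we read $y_i$ along $\rho_i$.

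Associate with cut $i$ the states of $\rho_{i-1}$ and of $B$ at that cut. Whenever two cuts have the same pair, discard the pieces between them and retain the word $v$ of the later cut. After renumbering, we have pieces $y_0,\dots,y_m$ and words $v_1,\dots,v_m$, with $1\le m\le n^2$ and the following properties.

- The pieces are disjoint occurrences in $x$ of length at most $k_0$, each with a path of $A$. Their paths in $B$ concatenate to an accepting path.
- The word $v_i$ labels a cycle of $B$ at the junction of $y_{i-1}$ and $y_i$. It also labels cycles of $A$ at the end of the path of $y_{i-1}$ and at the start of the path of $y_i$.
- Call the $2R$ positions of a piece adjacent to a junction an *arm*. Arms are disjoint and carry no transient transition. Each arm is either repetitive or *plain*, meaning that it has no repetitive factor.

*Step 2: the form of the new word.* In each arm we shall select a nonempty factor $e$, with $|e|\le n^4$, that labels a cycle on both paths, and insert $e^k$ there. Let $y_i'$ be the resulting pieces, and put

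$$x'=y_0'v_1^ky_1'\cdots v_m^ky_m'.$$

This word belongs to $L(B)$ and has the required length.

Every occurrence in $x'$ of a word $w$ with $|w|\le k$ lies in some $v_i^ky_i'v_{i+1}^k$, where $v_0=v_{m+1}=\lambda$. That word labels a path of $A$ which can be prolonged indefinitely on at least one side, so $\operatorname{cap}(w)\ge1$. We therefore need only consider non-free words that occur at least twice. Each occurrence of such a word covers a transient position, and these positions lie outside the arms.

In a repetitive arm with period $\pi\le n^2$, choose $|e|$ to be a multiple of $\pi$, using Lemma 1(a) in the product of $A$ and $B$. Let $Y_i$ be $y_i$ after these insertions. It is $y_i$ continued periodically beyond its repetitive arms, so it has no inner run.

*Step 3: the plain arms.* We maintain words $Z_0,\dots,Z_m$, called *blocks*, starting with $Z_i=Y_i$, and treat the plain arms one at a time. We describe a right arm; left arms are symmetric.

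If the selected factor $e$ starts at position $j$ of its block $Z$, we replace the part of $Z$ from $j$ onward by $e^k$. Let $d$ be the first position at which the new block differs from the old one. The positions from $d$ onward are called *foreign*. We shall preserve the following invariant.

> (∗) If a non-free word occurs at least twice in the blocks taken together, none of its occurrences contains a foreign position.

Let the arm occupy $[c,c+2R)$. Divide its second half into $125n^4$ intervals of length $2\Lambda$. The first $n^2$ letters of each interval contain a factor $e$ that labels a cycle on both paths. Since the arm is plain, the corresponding position $d$ satisfies $d<j+\Lambda$, and so lies in the same interval. We thus have $125n^4$ candidates, with distinct values of $d$.

Let $s\le c$ be the largest position, if there is one, for which $Z[s,s+R)$ has no period at most $R/n$.

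*Claim.* For any candidate, an occurrence of a non-free word that contains a new foreign position starts at or before $s$. In particular, there is no such occurrence if $s$ does not exist.

To prove this, let the occurrence start at $t$. There is no transient transition from $c$ onward, so $t<c$. If the claim fails, every $Z[t',t'+R)$ with $t\le t'\le c$ has a period at most $R/n$. Since $2R/n\le R-1$, repeated use of the theorem of Fine and Wilf gives a period $\pi\le R/n$ of $Z[t,c+R)$.

By Lemma 1(a), the path on $[c,c+R)$ contains a cycle on some $[f,f')$, with $f'-f$ a multiple of $\pi$. Then $Z[t,f)$ is a suffix of a power of the label of this cycle. So the whole occurrence can be read by going around the cycle and then following the path of the new block from $f$. The word is free, a contradiction. This proves the claim.

If $s$ does not exist, any candidate preserves (∗). Otherwise, for each candidate let $z_d$ be the factor on positions $s,\dots,d$ of the new block. All the words $z_d$ begin with $z=Z[s,s+R)$. None is a prefix of another, because they first depart from $Z$ at different positions.

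We count the occurrences of $z$ in the current blocks. A block consists of at most $k_0$ letters flanked by two possibly empty words with periods at most $n^2$. The word $z$ fits in neither flank, so its occurrences start in an interval of at most $k_0+R$ positions. They start more than $R/n$ apart. Hence there are at most $60n^2+n+1\le61n^2$ in each block, and at most $122n^4$ in all.

Occurrences of different words $z_d$ start at different occurrences of $z$. Therefore some $z_d$ does not occur in the current blocks, and we select that candidate.

Suppose that, after the replacement, a non-free word has at least two occurrences, and that one of them contains a new foreign position. Let $J$ be the rightmost such occurrence. By the claim, $J$ covers positions $s,\dots,d$, so any other occurrence $J'$ contains a corresponding copy of $z_d$.

If $J'$ has no new foreign position, this copy was present before the replacement. If it has one, then $J'$ lies to the left of $J$, so the copy ends before $d$ and again was present before. Both cases contradict the choice of $z_d$. Thus all occurrences of a repeated non-free word are old occurrences, and (∗) is preserved.

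*Step 4: checking the capacities.* Let $w$ be non-free, with $|w|\le k$ and $|x'|_w=\nu\ge2$. Each final block is a factor of $y_i'$ that contains all positions outside the arms and extends at least $k$ further on each side that has an arm. By Step 2, the $\nu$ occurrences lie in the final blocks. By (∗), they are also occurrences in $Y_0,\dots,Y_m$.

It follows that $w$ has no inner run. It is not repetitive, by Lemma 1(a), so it is critical.

An occurrence of $w$ in $Y_i$ covers a transient position. If it passes the right end of $y_i$, it therefore covers the whole right arm, which is repetitive. The suffix run of $w$ then starts no later than that arm, so the corresponding occurrence of $w^\circ$ ends inside $y_i$. The left end is symmetric.

Thus $w^\circ$ occurs at least $\nu$ times in the pieces, and $|w^\circ|\le k_0$. The pieces are disjoint in $x$, so by Lemma 6(b)

$$\nu\le|x|_{w^\circ}\le\operatorname{cap}(w^\circ)=\operatorname{cap}(w).\qquad\square$$

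### 6.3 Choice of the parameters

**Theorem 3.** *Let $\rhd K\lhd$ and $\rhd M\lhd$ be accepted by automata with at most $n$ states, $n\geq3$, and let $r\ge1$. If some $(k,r)$-TTSS language separates $K$ from $M$, then so does a $(k_1,\min(r,n^2))$-TTSS language, where $k_1=45000\,n^9$. For infinite $K$, such a separator exists if and only if $K\cap M=\emptyset$ and $\rhd M\lhd$ contains no $k_0$-admissible word.*

*Proof.* Finite $K$ was treated above, so let $K$ be infinite.

Suppose that a $(k,r)$-*TTSS* language $L$, described by $(I,F,T,g)$, separates $K$ from $M$. We may assume $k\ge k_0$. If $L(B)$ has a $k_0$-admissible word, Proposition 1 gives a $(k+1)$-admissible word $\rhd x\lhd$ with $x\in M$ and $|x|\ge k-1$.

Its prefix and suffix of length $k$ occur in $L(A)$, so $x\in I\Sigma^*\cap\Sigma^*F$. For $w\in T$, all but finitely many words of $K$ contain $w$ at most $g(w)<r$ times, so $|x|_w\le\operatorname{cap}(w)\le g(w)$. Hence $x\in L$, a contradiction. The stated condition is therefore necessary.

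Conversely, assume the condition and let

$$L=\{x\in K:|x|<k_1-1\}\ \cup\ \{x:|x|\ge k_1-1\text{ and }\rhd x\lhd\text{ is }k_0\text{-admissible}\}.$$

The constraints on words containing a marker concern only the prefix and suffix of $x$. Finite capacities are less than $r$, and less than $n^2$ by Lemma 1(b). So $L$ is $(k_1,\min(r,n^2))$-*TTSS*, and it is disjoint from $M$.

Let $x\in K$ with $|x|\ge k_1-1$. An accepting path for $\rhd x\lhd$ has $2k_0+n$ consecutive non-transient transitions, and the middle $n$ of them contain a cycle. Repeating this cycle destroys no occurrence of a non-free word of length at most $k_0$, because each such occurrence covers a transient position. We obtain infinitely many words of $L(A)$, which show that $\rhd x\lhd$ is $k_0$-admissible. Hence $K\subseteq L$. □

Thus the learner of Section 3 needs only a bound $n$ on the size of the automata. With parameters $(k_1,n^2)$, its limit avoids $M$ whenever its limit for any other parameters does.

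### 6.4 Time complexity

**Theorem 4.** *With the alphabet as part of the input, the following problems are coNP-complete:*

1. *given automata for $K$ and $M$, decide whether an LTTSS language separates $K$ from $M$;*
2. *given a DFA, decide whether its language is LTTSS.*

*Both remain coNP-complete when the threshold is fixed to any $r\ge2$.*

*Proof.* The second problem reduces to the first by complementing the DFA. We prove the upper bound for the first and the lower bound for the second.

*Upper bound.* If the threshold is not fixed, take $r=n^2$. Finiteness of $K$ and emptiness of $K\cap M$ are decidable in polynomial time. In the remaining case, Theorem 3 and Proposition 1 show that inseparability is witnessed by a $k_0$-admissible word of $L(B)$ of length $O(n^6k_0)$.

This witness can be checked in polynomial time. It has polynomially many factors $w$. Whether infinitely many words of $L(A)$ contain $w$ at least $c$ times is decided on the product of $A$ with a counting automaton of $O(c|w|)$ states.

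*Lower bound.* Take a formula in conjunctive normal form with nonempty clauses $C_1,\dots,C_m$, where $m\ge2$ and no clause contains complementary literals. Introduce items $\alpha_i$ and $\beta_i$ for each clause, and an item $o_{i,\xi}$ for each literal $\xi$ of $C_i$. The following pairs *conflict*:

- $\alpha_i$ and $\beta_j$, when $i\ne j$ and $(i,j)\ne(1,m)$;
- $o_{i,\xi}$ and $o_{j,\xi'}$, when $\xi$ and $\xi'$ are complementary.

Take one letter for each conflicting pair. Identify each item with a word $p_0t_1p_1\cdots t_qp_q$, where $t_1,\dots,t_q$ are the letters of its conflicts and $p_0,\dots,p_q$ are distinct letters used nowhere else. With further new letters $s_0,\dots,s_m$, put

$$L=\bigcup_{i=1}^m\ \bigcup_{\xi\in C_i}\alpha_i\,s_{i-1}^+\,o_{i,\xi}\,s_i^+\,\beta_i.$$

A DFA for $L$ can be built in polynomial time.

Let $\widehat L$ consist of the words of length at least 2 whose prefix and suffix of length 2 are a prefix and a suffix of words of $L$, whose factors of length 3 are factors of $L$, and which repeat no conflict letter. This language is $(3,2)$-*TTSS* and contains $L$. The private letters force each item to be read completely. So every word of $\widehat L$ has the form

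$$\alpha_i\,s_{i-1}^+\,o_{i,\xi_i}\,s_i^+\cdots o_{j,\xi_j}\,s_j^+\,\beta_j\qquad(j\ge i-1),$$

with no two items in conflict. Either $i=j$, or $(i,j)=(1,m)$ and the selected literals are consistent. If the formula is unsatisfiable, it follows that $L=\widehat L$.

If it is satisfiable, select consistent literals $\xi_i\in C_i$ and consider

$$x=\alpha_1s_0^k\,o_{1,\xi_1}s_1^k\cdots o_{m,\xi_m}s_m^k\,\beta_m\notin L.$$

Its prefix and suffix of length $k-1$, and all its factors of length at most $k$, appear as such in the words $\alpha_is_{i-1}^ko_{i,\xi_i}s_i^k\beta_i\in L$. Each of these factors either occurs just once in $x$, or is a power of some $s_i$ and occurs unboundedly often in words of $L$. So every $(k,r)$-*TTSS* language containing $L$ contains $x$. As $k$ and $r$ are arbitrary, $L$ is not *LTTSS*. □

## 7 Conclusions

Whether the parameters of the model of [13] can be chosen effectively depends on which segments are counted. If all segments up to the window length are counted, polynomial parameters separate two regular languages whenever any parameters do, and deciding this is coNP-complete. If only full windows are counted, membership remains decidable, but no algorithm decides whether a separating window exists. Threshold 2 is the least for which this happens, since for $r=1$ the two families coincide and Theorem 3 applies.

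We have not optimized the exponent in Theorem 3. The lower bound of Theorem 4 uses a growing alphabet, and the exact complexity of membership in the uniform family is not determined here.
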